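# Training Incoherent, Randomly Driven Fourier Recurrent Networks by Gradient Descent up to the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the training of recurrent networks with sine and cosine activations. The inputs are independent and sufficiently exciting, the input weights are fixed, and the recurrent matrix is kept in a convex set of incoherent matrices. For every gain below the edge of chaos, each stationary point of the mean-square error is optimal up to a factor polynomial in the memory length, even for plants outside the model class. For plants in the class it is exactly optimal. If the plant forgets its past, projected stochastic gradient descent reaches this error from one noisy record in polynomially many steps. The threshold is sharp: above it, the finite-window error can have bad local minima.

**Keywords:** recurrent neural networks, identification, gradient descent, edge of chaos

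## 1 Introduction

A recurrent network is usually fitted to data by descending the gradient of its output error. The error is not convex, the state is not measured, and the effect of a weight passes through as many nonlinear stages as the network has memory. It has long been understood that these features can defeat the method [5].

Koplon and Sontag [11] responded by changing the network. With the activation $\exp(ix)$, a convenient substitute for sines and cosines, they recover the weights in closed form. Their procedure needs resets, specially spaced inputs, and a nonzero output weight at every neuron, and its extension to noisy data is heuristic. Their larger goal was a nonlinear model that can be used as linear models are used: with noise, random inputs, long records, and plants that do not belong to the class.

We reach this goal for a class of sine-cosine networks, using gradient descent itself. We assume that the input is a wide random signal, that the input weights satisfy no short integer relation, and that the recurrent weights are spread out. Apart from the output weights, the network is then described by a matrix that may be chosen freely from an explicit convex set. We show that training succeeds from every starting point for every gain below the edge of chaos, the value at which small perturbations stop decaying in mean square. The cost is polynomial in the length of the memory. The output may read a single neuron, and no observability condition is imposed.

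### Comparison With Earlier Work

The closest result is due to Hardt, Ma and Recht [10]. They prove that projected stochastic gradient descent identifies *linear* systems whose characteristic polynomials lie in a suitable convex set. We borrow their plan of proving an inequality for one directional derivative and then applying stochastic approximation.

For nonlinear networks, the guarantees of [9, 13] require the state to be measured. Those of [3, 4, 6] concern wide networks that remain near a random initialization. The bounds of [6], for diagonal recurrence, become exponential in the sequence length once a worst-case contraction condition fails. The optimality result of [1] concerns an infinite-width limit, and [15] uses tensor methods with polynomial activations. We know of no earlier global convergence theorem for a nonlinear network with hidden state, of the same size as its target, with polynomial dependence on the memory.

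The transition to chaos in random networks was found by mean-field methods [12, 17]. Its relation to trainability was proposed in [14], from a calculation at initialization and from experiments. A recent treatment of typical fixed random couplings is [7]. Our equations resemble the ones in these papers, but we must prove them for *every* pair of admissible matrices, since trained weights are not random.

### The Approach Here

As in [11], the essential fact is that the exponential turns sums into products. A random input multiplies the state by a fresh vector of phases, whatever the state may be. The difference between two networks therefore obeys an exact Parseval identity.

We do not move the model straight towards the target. We first shrink each column of the target's weights by a factor that measures how well the corresponding neuron is already synchronized. Along the resulting direction, the rate of decrease of each neuron's error satisfies a recursion that preserves an interval of positive numbers when the gain is below the critical value. The estimate is in the spirit of the differential inequalities of percolation theory [2]. A fourth-moment bound makes the finite-size corrections small *relative* to the error, so the conclusions are exact for finite networks.

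## 2 Main Results

Fix real input weights $B=(b_1,\dots,b_n)'$. Let $W$ be a complex $(n+1)\times n$ matrix whose row $W_0$ is the output vector $C$ and whose other rows form the recurrent matrix $A$. The network is

$$
f_j(t)=\operatorname{Re}\sum_{k=1}^n W_{jk}x_k(t),\qquad
x_k(t+1)=e^{\,i(f_k(t)+b_ku(t))},\qquad y(t)=f_0(t). \tag{1}
$$

We call $f_0,\dots,f_n$ the *fields*. The real and imaginary parts of $x_k$ are a cosine unit and a sine unit. The pair $(x,\bar x)$ evolves as an exp-system of dimension $2n$ in the sense of [11].

The real inputs $u(t)$, $t\in\mathbb Z$, are independent and identically distributed. We assume that they are *exciting of order* $\ell$, where $\ell\ge4$ is even:

$$
\mathbb E\,e^{\,i(r\cdot B)u(t)}=0\qquad\text{for all } r\in\mathbb Z^n\text{ with }0<\textstyle\sum_k|r_k|\le \ell .
$$

For $\rho>0$ and $0<\mu\le M$, the admissible weights form the compact convex set

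$$
\mathcal K=\{\,W:\ |W_j|^2\le2\rho\ \ (0\le j\le n),\quad |A|_{\rm op}\le M,\quad |A_{jk}|\le\mu\,\}.
$$

Here $|W_j|$ is the Euclidean length of a row. We call $\rho$ the *gain* and put $\gamma=M\mu+2^{-\ell/2}$. Our hypothesis is

$$
\tfrac12\le\rho<1,\qquad \gamma\le\tau^{-p},\qquad\text{where }\ \tau=\frac1{1-\rho}. \tag{H}
$$

Throughout, $p$ is a sufficiently large absolute constant. The number $\tau$ is the *memory length*. The smallness of $M\mu$ is what we mean by incoherence.

Under (H) each network has a steady-state response $y$, which is a function of the past inputs. We write $y_T(t)$ for the output of the network started from $x(t-T)=0$.

A *plant* is any real process $Y(t)$, jointly stationary with the input, such that $u(t)$ is independent of the earlier inputs and of the outputs up to time $t$. We assume $\|Y(t)\|_4\le\Lambda$, with $\Lambda\ge1$. Let $G(t)=\mathbb E[Y(t)\mid u(s),\,s<t]$ be its noise-free response, and set

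$$
L(W)=\mathbb E(y-G)^2,\qquad L_T(W)=\mathbb E(y_T-G)^2,\qquad L^*=\min_{\mathcal K}L .
$$

The observable error $\mathbb E(y-Y)^2$ differs from $L$ by a constant. A point $W\in\mathcal K$ is *stationary* if $\langle\nabla L(W),W'-W\rangle\ge0$ for all $W'\in\mathcal K$.

**Theorem 1** *Assume (H). For every plant, every stationary point $W$ of $L$ on $\mathcal K$ satisfies*

$$L(W)\le\tau^pL^* .$$

*In particular, if $G$ is the response of a network in $\mathcal K$, then every stationary point reproduces it exactly. Every stationary point of $L_T$ satisfies $L(W)\le\tau^p(L^*+\Lambda\rho^{T/4})$.*

The next result says which weights the response determines, and how accurately. Let $S_{jk}=\frac12|W_{jk}|^2$, made into a square matrix by adding a zero column with index $0$. Put $w_j=\sum_{d\ge0}(S^d)_{0j}$. Thus $w_j>0$ exactly when $j=0$ or some path of nonzero weights leads from neuron $j$ to the output.

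**Theorem 2** *Assume (H). If $W,W^*\in\mathcal K$ have responses $y,y^*$, then*

$$
\tau^{-p}\sum_{j=0}^n w_j|W_j-W_j^*|^2\ \le\ \mathbb E(y-y^*)^2\ \le\ \tau^{p}\sum_{j=0}^n w_j|W_j-W_j^*|^2 .
$$

The training procedure is truncated backpropagation through time. Cut one record into blocks of length $T$. On each block, run the current network from the zero state and compute the gradient $\hat g$ of $(y_T-Y)^2$ at the final time. Then replace $W$ by the Euclidean projection of $W-\alpha\hat g$ onto $\mathcal K$. After $I$ blocks, return one of the $I$ iterates used, chosen uniformly.

We measure the memory of the plant by

$$
\vartheta_T=\big\|\,\mathbb E[Y(t)\mid u(s),\,s<t;\ Y(s),\,s\le t-T]-\mathbb E[Y(t)\mid u(t-T),\dots,u(t-1)]\,\big\|_2 .
$$

For a network in $\mathcal K$ observed in independent white noise, $\vartheta_T\le\rho^{T/2}$.

**Theorem 3** *Assume (H). Let $0<\varepsilon<1$ and $N=(n\tau\Lambda/\varepsilon)^p$. Choose $T\ge\tau\log N$ with $\vartheta_T\le1/N$, and take $\alpha=1/N$ and $I=\lceil N^2\rceil$. From any starting point in $\mathcal K$, the procedure returns $W$ with*

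$$\mathbb E\,L(W)\le\tau^pL^*+\varepsilon .$$

Each step takes $O(n^2T)$ arithmetic operations and trigonometric evaluations, together with one projection, which is a semidefinite program.

So far $B$ has been given. Gradient methods are known to be poor at finding high frequencies [16]. If, as in [11], the output reads every neuron, a spectral step supplies $B$.

**Corollary 2.1** *Assume (H), and let $Y$ be the response of $W^*\in\mathcal K$ plus zero-mean i.i.d. noise independent of the input. Suppose that*

1. *$0<b_k\le1$ for all $k$, and $|r\cdot B|\ge\Delta$ whenever $r\in\mathbb Z^n$ and $0<\sum|r_k|\le\ell$,*
2. *$|C_k^*|\ge c_0>0$ for all $k$, and*
3. *the input has density proportional to $(\sin(\Delta u/16)/u)^4$.*

*Let $\rho,M,\mu,\ell,\Delta,c_0,\Lambda$ and a bound $\bar n\ge n$ be known. With probability at least $0.9$, one can recover $n$ exactly, and $A^*,B,C^*$ within $\varepsilon$ up to the order of the neurons, from one record. The length of the record and the number of operations and projections are polynomial in $\bar n,\tau,\ell,\Lambda,1/\Delta,1/c_0,1/\varepsilon$.*

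Finally, the condition $\rho<1$ cannot be relaxed.

**Theorem 4** *Let $\rho>1$, and let $\zeta\in(0,1)$ solve $\zeta=e^{-\rho(1-\zeta)}$. For every sufficiently large $T$ there is $\gamma_0>0$ with the following property. If $M\ge\sqrt{2\rho}$, $\mu\ge\sqrt{2\rho/n}$ and $\gamma\le\gamma_0$, there is $W^*\in\mathcal K$ such that, for the plant $Y=y_T^*$, the function $L_T$ has minimum $0$ and also has a local minimum on $\mathcal K$ of value at least $\rho(1-\zeta)/2$.*

We comment on the assumptions. The networks need not be contractions, since $M$ may exceed $1$. A matrix with independent complex Gaussian entries of variance $2\rho'/n$, where $\rho'<\rho$, is admissible with high probability for $M=3$ and $\mu=O(\sqrt{\log n/n})$. It therefore falls under (H) when $n$ is large.

Deep networks are also included. Take $\tau$ to be an integer, join $\tau$ layers of equal width by $\sqrt{2\rho}$ times the unitary Fourier matrix, and let the output read one top neuron with weight $\sqrt{2\rho}$. A width polynomial in $\tau$ suffices for (H). The numbers $w_j$ in the deepest layer add up to $\rho^\tau\ge1/4$, so by Theorem 2 that layer has a substantial effect on the output.

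The order of excitation required is $\ell=O(\log\tau)$, independently of $n$ and $\varepsilon$. Excitation holds whenever $|r\cdot B|\ge\Delta$ for the relevant $r$ and the characteristic function of $u$ vanishes outside $(-\Delta,\Delta)$. For $B$ uniform in $[0,1]^n$, a union bound shows that $\Delta=(2n+1)^{-\ell}/200$ works with probability $0.99$. The input then has amplitude $n^{O(\log\tau)}$, which is large, although polynomial for fixed $\tau$.

## 3 Proof of the Basic Estimates

We assume (H) in Sections 3–5, except where stated. The letter $K$ denotes a number bounded by a fixed power of $\tau$, and it may change from line to line. These powers, and the constants in $O(\cdot)$, do not depend on $p$, which is chosen last. Since $\tau\ge2$, absolute constants can be absorbed in $K$. Inequalities and powers of vectors are taken componentwise. For a matrix, $|D|$ is the largest length of a row and $|D|_F$ is the Frobenius norm.

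Let $\mathcal F_t$ be generated by the inputs before time $t$. Given $\mathcal F_t$, the vector $x(t+1)$ has the same moments up to order $\ell$ as a vector of independent uniform phases. Let $X=\operatorname{Re}\sum a_kx_k(t+1)$ and $X'=\operatorname{Re}\sum a'_kx_k(t+1)$, with $\mathcal F_t$-measurable coefficients. Then

$$
\mathbb E[XX'\mid\mathcal F_t]=\tfrac12\operatorname{Re}\sum_k a_k\bar a'_k,\qquad
\mathbb E[X^{2r}\mid\mathcal F_t]\le(2r-1)!!\,\big(\tfrac12|a|^2\big)^r\quad(2r\le\ell). \tag{2}
$$

The second bound holds because the even moments of the cosine of a uniform phase are at most those of a Gaussian with the same variance. Each such $X$, and each product of three of them, has conditional mean zero. We shall also use the Poincaré inequality $\operatorname{Var}\Phi\le\mathbb E|\nabla\Phi|^2$ for functions of independent uniform phases.

### Perturbations

A *perturbation* is an adapted real process satisfying

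$$
\xi_j(t+1)=\operatorname{Re}\sum_kW_{jk}\,\Xi_k(t)\,x_k(t+1),\qquad |\Xi_k(t)|\le|\xi_k(t)|,
$$

where $x$ is a trajectory of $W$ and $\Xi(t)$ is $\mathcal F_t$-measurable. By (2),

$$\mathbb E\,\xi(t+1)^2\le S\,\mathbb E\,\xi(t)^2,$$

and the row sums of $S$ are at most $\rho$.

The difference of the fields of two trajectories with the same input is a perturbation, with $\Xi_k=1-e^{-i\xi_k}$. Hence the steady state exists as an $L^2$ limit, and $\|y_T-y\|_2\le\rho^{T/2}$.

**Lemma 3.1** Let $\xi$ be a perturbation started at time $0$, and let $a_k=\|\xi_k(0)\|_4^{8/3}$. For $j\ge1$ and $d\ge0$,

$$\|\xi_j(d)\|_4\le\sqrt2\,\rho^{d/16}(S^da)_j^{3/8}.$$

*Proof.* Put $U_k(t)=\|\xi_k(t)\|_4^2$ and $E_j(d)=(S^da)_j^{3/4}$. We prove $U_j(d)\le2\rho^{d/8}E_j(d)$ by induction on $d$. The case $d=0$ is clear.

Fix $j,d\ge1$. For $1\le l\le d$ let

$$w^l_k=(S^l)_{jk},\qquad Q_l=\sum_kw^l_k\,\xi_k(d-l)^2 .$$

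We have $w_k^l\le\rho^{l-1}\mu^2/2\le\rho^l\mu^2$. By (2), $U_j(d)\le\sqrt3\|Q_1\|_2$. By Hölder's inequality, $\|Q_d\|_2\le\rho^{d/4}E_j(d)$.

Let $l<d$ and $t=d-l-1$. Then $Q_l=|\operatorname{Re}(Xx)|^2$, where

$$x=x(t+1),\qquad X=R\operatorname{diag}\Xi(t),\qquad R=\operatorname{diag}(w^l)^{1/2}A .$$

The conditional mean of $Q_l$ given $\mathcal F_t$ is at most $Q_{l+1}$. Its conditional variance involves only moments of order at most four, so it can be computed with uniform phases. The gradient of $Q_l$ in the phases has length at most $|X^TXx+X^T\bar X\bar x|$. The Poincaré inequality therefore gives

$$\operatorname{Var}(Q_l\mid\mathcal F_t)\le|X^TX|_F^2+|X^T\bar X|_F^2\le2|XX^*|_F^2 .$$

A unit eigenvector $v$ of $XX^*$ has eigenvalue $\sum_k|\Xi_k|^2|(R^*v)_k|^2$. By Hölder's inequality, the $4/3$ power of this eigenvalue is at most

$$|R|_{\rm op}^{2/3}\sum_k|\Xi_k|^{8/3}|(R^*v)_k|^2 .$$

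Now $|R|_{\rm op}^2\le\gamma^2\rho^l$, and column $k$ of $R$ has squared length $2w_k^{l+1}$. Sum over an orthonormal eigenbasis, and bound the $\ell^2$ norm of the eigenvalues by their $\ell^{4/3}$ norm. This gives

$$|XX^*|_F\le(\gamma^2\rho^l)^{1/4}\Big(2\sum_kw_k^{l+1}|\xi_k(t)|^{8/3}\Big)^{3/4}.$$

By Minkowski's inequality in $L^{3/2}$ and the induction hypothesis, the last factor has $L^2$ norm $O(\rho^{t/8}E_j(d))$. Thus

$$\|Q_l\|_2\le\|Q_{l+1}\|_2+O(\gamma^{1/2}\rho^{l/8})\,\rho^{d/8}E_j(d).$$

Summing over $l$ gives $U_j(d)\le(\sqrt3+O(\tau\gamma^{1/2}))\rho^{d/8}E_j(d)$, and (H) closes the induction. ∎

The *tangent process* in a direction $D$ is the steady-state solution of

$$\eta_j(t+1)=\operatorname{Re}\sum_k\big(D_{jk}+iW_{jk}\eta_k(t)\big)x_k(t+1). \tag{3}$$

It is the sum, over $d\ge0$, of perturbations with $\Xi=i\xi$ started at time $t-d$ from $\operatorname{Re}(Dx(t-d))$. Lemma 3.1 gives $\|\eta_j\|_4\le K|D|$ for $j\ge1$. One more application of (2) gives the same bound for $j=0$. For a finite window the sum is truncated, and the same bounds hold.

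**Lemma 3.2** If $W$ and $W+D$ belong to $\mathcal K$, and $\xi$ is the resulting change in the fields, then $\|\xi_j-\eta_j\|_2\le K|D|^2$ for all $j$. This holds in steady state and on finite windows.

*Proof.* Subtracting (3) from the equation for $\xi$ shows that $(\xi_j-\eta_j)(t+1)$ is the real part of

$$
\sum_k\Big[(W_{jk}+D_{jk})(e^{i\xi_k}-e^{i\eta_k})+W_{jk}(e^{i\eta_k}-1-i\eta_k)+D_{jk}(e^{i\eta_k}-1)\Big]x_k(t+1),
$$

with the bracket evaluated at time $t$. By (2), the finite number $R=\sup_{j,t}\|\xi_j(t)-\eta_j(t)\|_2$ satisfies $R\le\sqrt\rho\,R+K|D|^2$. ∎

It follows that $\langle\nabla L(W),D\rangle=2\,\mathbb E(y-G)\eta_0$, and that

$$|L(W+D)-L(W)-\langle\nabla L(W),D\rangle|\le K\Lambda|D|^2 . \tag{4}$$

The corresponding statements hold for $L_T$.

### Comparing two networks

Run $W,W^*\in\mathcal K$ on the same input, and put $\delta=f-f^*$. Since $x_k^*(t+1)=x_k(t+1)e^{-i\delta_k(t)}$, we have

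$$\delta_j(t+1)=\operatorname{Re}\sum_k\big(W_{jk}-W^*_{jk}e^{-i\delta_k(t)}\big)x_k(t+1). \tag{5}$$

Let $v_j(t)=\mathbb E[\delta_j(t+1)^2\mid\mathcal F_t]$. Let $\sigma(t)$ be the largest of the standard deviations of $v_1(t),\dots,v_n(t)$.

**Lemma 3.3** For any $\rho>0$, without assuming (H), and for $j\ge1$,

$$
\sigma(t)\le\rho\,\sigma(t-1)+O(\gamma),\qquad
\Big|\mathbb Ee^{i\delta_j(t+1)}-e^{-\mathbb E\delta_j(t+1)^2/2}\Big|\le\tfrac12\sigma(t)+O(\gamma).
$$

The constants depend only on an upper bound for $\rho$.

*Proof.* Let $X$ be as in (2), with $|a|=O(1)$. Expand $e^{iX}$ to order $\ell-1$ and apply (2) to the remainder. Replacing $x(t+1)$ by uniform phases then changes $\mathbb E[e^{iX}\mid\mathcal F_t]$ by at most

$$2(|a|^2/4)^{\ell/2}/(\ell/2)!=O(2^{-\ell}).$$

For uniform phases the expectation is the product of Bessel functions $\prod_kJ_0(|a_k|)$. This equals $e^{-|a|^2/4}+O(\sum|a_k|^4)$. The coefficients in (5) are at most $2\mu$ in modulus, and $\mu^2\le\gamma$, so

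$$\mathbb E[e^{i\delta_j(t+1)}\mid\mathcal F_t]=e^{-v_j(t)/2}+O(\gamma). \tag{6}$$

Taking expectations proves the second assertion.

By (2) and (5), $v_j(t)$ is a constant minus

$$\Phi=\operatorname{Re}\sum_kc_ke^{i\delta_k(t)},\qquad c_k=A_{jk}\bar A^*_{jk}.$$

Here $\sum|c_k|\le2\rho$ and $\sum|c_k|^2\le2\rho\mu^2$. Condition on $\mathcal F_{t-1}$. The coefficient matrix of $\delta_1(t),\dots,\delta_n(t)$ in (5) has operator norm at most $2M$. With uniform phases, the Poincaré inequality therefore bounds the variance of $\Phi$ by $4M^2\sum|c_k|^2=O(\gamma^2)$.

Returning to the true phases changes this variance by $O(2^{-\ell})=O(\gamma^2)$. To see this, apply the first paragraph to $\delta_k$ and to $\delta_k\pm\delta_{k'}$.

Finally, by (6), the conditional mean of $\Phi$ has standard deviation at most $\frac12\sum|c_k|\,\sigma(t-1)+O(\gamma)$. The two contributions give the first assertion. ∎

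Now consider the steady state, where $\sigma=O(\tau\gamma)$. Define

$$q_k=\mathbb Ee^{-i\delta_k},\qquad W^\circ=W^*\operatorname{diag}(q),\qquad D=W-W^\circ .$$

Since $|q_k|\le1$, we have $W^\circ\in\mathcal K$. Let $\eta$ be the tangent process at $W$ in the direction $D$. We use the notation

$$
V_j=\mathbb E\delta_j^2,\qquad m_j=\mathbb E\delta_j\eta_j,\qquad
\omega_k=-i\,\mathbb E\eta_ke^{i\delta_k},\qquad s_k=1-|q_k|^2,
$$

$$
h_j=\tfrac12|D_j|^2,\qquad \hat h_j=\tfrac12|W_j-W_j^*|^2,\qquad
h'_j=\tfrac12\sum_k|W^*_{jk}-W_{jk}\bar q_k|^2 .
$$

Let $P_{jk}=\frac12|W^*_{jk}|^2$. Applying (2) to (3) and (5), and using $\mathbb E\eta_k=0$, gives the exact identities

$$V=h+Ps=h'+Ss,\qquad \mathbb E\eta^2=h+S\,\mathbb E\eta^2, \tag{7}$$

$$m_j=h_j+\tfrac12\operatorname{Re}\sum_kW_{jk}\bar W^*_{jk}\,\omega_k . \tag{8}$$

Each of $V_j$, $h_j$, $\hat h_j$ is at most $4$. Since $\mathbb E\delta_k=0$, we also have

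$$|1-q_k|\le V_k/2,\qquad s_k\le V_k .$$

Put $g=h+\hat h$ and $Z=\sum_{d\ge0}S^dg$. Then $Z=g+SZ$, $Z\le8\tau$, and $\mathbb E\eta^2\le Z$.

**Lemma 3.4** For $k\ge1$,

$$e_k:=|q_k-e^{-V_k/2}|+|\omega_k-m_ke^{-V_k/2}|\le K\gamma^{1/12}Z_k^{5/4}.$$

*Proof.* We prove two bounds and interpolate between them.

First we show $e_k\le K\sqrt\gamma$. Lemma 3.3 bounds the first term by $K\gamma$. For the second, let $\delta^\beta$ be the difference of the fields of $W-\beta D\in\mathcal K$ and $W^*$, where $0\le\beta\le1$. By Lemma 3.2,

$$
\mathbb Ee^{i\delta_k^\beta}=\bar q_k+\beta\omega_k+O(K\beta^2),\qquad
e^{-\mathbb E(\delta^\beta_k)^2/2}=e^{-V_k/2}(1+\beta m_k)+O(K\beta^2).
$$

By Lemma 3.3 the two left sides differ by at most $K\gamma$, for every $\beta$. Comparing $\beta=0$ with $\beta=\sqrt\gamma$ gives the claim.

Next we show $e_k\le KZ_k^{3/2}$. Consider the trajectory whose fields are those of $W^*$ up to time $t-d$ and which uses $W$ afterwards. Its fields at time $t$ equal $f^*(t)$ for $d=0$ and tend to $f(t)$ as $d\to\infty$. Telescoping yields

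$$\delta(t)=\sum_{d\ge0}\xi^{(d)}(t), \tag{9}$$

where $\xi^{(d)}$ is a perturbation for $W$, started at time $t-d$ from $\operatorname{Re}((W-W^*)x^*(t-d))$.

In (9), and in the analogous sum for $\eta$, the vector $a$ of Lemma 3.1 is $O(g)$, by (2). Hence

$$\|\delta_k\|_4+\|\eta_k\|_4\le KZ_k^{3/8}.$$

The moments of $(\delta_k,\eta_k)$ of orders one and three vanish. Taylor's formula now gives

$$e_k=O\big(\|\delta_k\|_4^4+\|\eta_k\|_4\|\delta_k\|_4^3\big)\le KZ_k^{3/2}.$$

Raise the first bound to the power $1/6$ and the second to the power $5/6$, and multiply. ∎

## 4 Proof of Theorems 1 and 2

We use one consequence of Jensen's inequality twice. Let $\psi$ be convex and increasing, with $\psi(0)=0$ and $\psi'\le\kappa$ on an interval containing $0$ and all the arguments below. If $b,z_k,T_k\ge0$ and $\sum T_k\le\rho$, then

$$\psi\Big(b+\sum_kT_kz_k\Big)\le\kappa b+\sum_kT_k\,\frac{\psi(\rho z_k)}{\rho}. \tag{10}$$

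**Lemma 4.1** $Z\le KV$.

*Proof.* Entry by entry,

$$
D=W(1-|q|^2)-q(W^*-W\bar q),\qquad W-W^*=W(1-\bar q)-(W^*-W\bar q).
$$

Therefore $g\le4h'+3S(V^2)$. Use this and $h'\ge h'/25$ in (7) to obtain

$$V\ge g/100+S(s-0.03V^2). \tag{11}$$

The function $F(v)=1-e^{-v}-0.03v^2$ is concave, with $F(v)\ge v-v^2$ and $F(4)>1/2$. Consequently

$$F(v)\ge\min(v,z)-z^2\qquad(0\le v\le4,\ \ 0\le z\le\tfrac12).$$

On $[0,8\tau]$ define $\chi(z)=\lambda(z+z^{5/4})$, where $\lambda$ is a small absolute constant times $\tau^{-3}$. Then $\chi\le1/2$ and $\chi'\le1/100$. Also $\chi(z)^2=O(\lambda^2\tau^{5/4})z^{5/4}$ and $1-\rho^{1/4}\ge1/(4\tau)$, so

$$\chi(z)-\chi(z)^2-\frac{\chi(\rho z)}\rho\ \ge\ \frac{\lambda z^{5/4}}{8\tau}.$$

At $z=Z_k$ the right side is at least $2e_k$, by Lemma 3.4 and (H).

Let $\theta=\max_{k\ge1}(\chi(Z_k)-V_k)_+$. Since $s_k\ge1-e^{-V_k}-2e_k$,

$$s_k-0.03V_k^2\ \ge\ \chi(Z_k)-\theta-\chi(Z_k)^2-2e_k\ \ge\ \frac{\chi(\rho Z_k)}\rho-\theta .$$

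Now (10), (11) and $Z=g+SZ$ give $V_j\ge\chi(Z_j)-\rho\theta$ for every $j\ge0$. Thus $\theta\le\rho\theta$, so $\theta=0$ and $V\ge\lambda Z$. ∎

The next lemma is the central step. It says that moving towards $W^\circ$ reduces the error in every field at once.

**Lemma 4.2** $m\ge V/K$.

*Proof.* By Lemma 3.4 and (H), $|q_k|\ge e^{-2}-e_k\ge1/8$. Put $\tilde m_k=\omega_k/\bar q_k$. Since $|m_k|\le K$, Lemmas 3.4 and 4.1 give

$$e_k+|\tilde m_k-m_k|\le\bar e_k:=K\gamma^{1/12}V_k^{5/4}.$$

Identity (8) reads $m_j=\Phi_j(\tilde m)$, where

$$\Phi_j(z)=h_j+\tfrac12\operatorname{Re}\sum_kW_{jk}\bar W^\circ_{jk}z_k,\qquad z\in\mathbb C^n .$$

*Two bounds for $\Phi_j$.* Expanding $h_j$ gives

$$\Phi_j(z)=\tfrac12\sum_k\Big(|W_{jk}|^2+|W_{jk}^\circ|^2-\operatorname{Re}\big[W_{jk}\bar W^\circ_{jk}(2-z_k)\big]\Big).$$

Hence

$$\Phi_j(z)\le4\rho\qquad\text{if }|2-z_k|\le2\text{ for all }k. \tag{12}$$

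For a lower bound, put $\kappa=1/(2\tau)$, write $W=W^\circ+D$, and use

$$|D_{jk}||W^\circ_{jk}||z_k|\le(1-\kappa)|D_{jk}|^2+\frac{|W^\circ_{jk}|^2|z_k|^2}{4(1-\kappa)}.$$

The result is

$$\Phi_j(z)\ge\kappa h_j+\sum_kP_{jk}|q_k|^2\Big(\operatorname{Re}z_k-\frac{|z_k|^2}{4-2/\tau}\Big). \tag{13}$$

*A comparison function.* On $[0,4]$ define

$$\psi(v)=a^2(v+v^{5/4})+av^5,$$

where $a$ is a small absolute constant times $\tau^{-6}$. Then $\psi\le1/\tau$ and $\psi'\le\kappa$. We claim that

$$e^{-v}\psi(v)-\psi(v)^2-\frac{\psi(\rho(1-e^{-v}))}{\rho}\ \ge\ \frac{a^2v^{5/4}}{8\tau}. \tag{14}$$

On this interval, $1-e^{-v}\le v/(1+v/2)\le ve^{-v/4}$. The three terms of $\psi$ therefore contribute to $e^{-v}\psi(v)-\psi(\rho(1-e^{-v}))/\rho$ at least

$$-a^2v^2,\qquad \frac{a^2v^{5/4}}{4\tau}-a^2v^{9/4},\qquad ae^{-v}v^5(1-e^{-v/4}),$$

respectively. Also $\psi(v)^2=O(a^2v^2)$. So the left side of (14) is at least

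$$\frac{a^2v^{5/4}}{4\tau}+c_1av^6-c_2a^2v^2,$$

with absolute constants $c_1,c_2>0$. If $v^{3/4}\le1/(8c_2\tau)$, half of the first term covers the last. Otherwise $v^4\ge(8c_2\tau)^{-16/3}$, and the second term covers the last by the choice of $a$. This proves (14).

*An invariant interval.* Let $J_j=[\psi(V_j),4\rho]$. For $k\ge1$ let $m'_k$ be the point of $J_k$ nearest to $m_k$, and set

$$\theta=\max_{k\ge1}|m_k-m'_k|,\qquad z_k=m'_k+(\tilde m_k-m_k).$$

Write $\psi_k=\psi(V_k)$. We have $|2-m_k'|\le2-\psi_k$, and (H) gives $\bar e_k\le\psi_k$. Hence (12) applies to $z$.

The parabola $r-r^2/(4-2/\tau)$ is concave and symmetric about $2-1/\tau$. Since $4\rho\le4-2/\tau-\psi_k$, its minimum on $J_k$ is attained at $\psi_k$ and is at least $\psi_k-\psi_k^2$. Also $|q_k|^2=e^{-V_k}+O(\bar e_k)$. The coefficient of $P_{jk}$ in (13) is therefore at least

$$e^{-V_k}\psi_k-\psi_k^2-O(\bar e_k)\ \ge\ \frac{\psi(\rho s_k)}{\rho}.$$

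The last step uses (14), the relation $s_k=1-e^{-V_k}+O(\bar e_k)$, and (H).

By (13), (10) and $V=h+Ps$, we obtain $\Phi_j(z)\ge\psi(V_j)$. Thus $\Phi_j(z)\in J_j$ for every $j\ge0$. On the other hand,

$$|m_j-\Phi_j(z)|\le\tfrac12|W_j||W_j^\circ|\,\theta\le\rho\theta .$$

It follows that $\theta\le\rho\theta$, so $\theta=0$. Hence $m_j\in J_j$ and $m_j\ge a^2V_j$ for all $j\ge0$. ∎

*Proof of Theorem 1.* Let $W^*$ minimize $L$, and let $W\in\mathcal K$ be arbitrary. By Lemma 4.1, $\mathbb E\eta_0^2\le Z_0\le KV_0$. By Lemma 4.2,

$$\tfrac12\langle\nabla L(W),D\rangle=m_0+\mathbb E(y^*-G)\eta_0\ \ge\ V_0/K-(KV_0L^*)^{1/2}.$$

Since $L(W)\le2V_0+2L^*$, the arithmetic–geometric mean inequality gives

$$\langle\nabla L(W),W-W^\circ\rangle\ \ge\ L(W)/K-KL^* . \tag{15}$$

At a stationary point the left side is nonpositive. This proves the first assertion.

Next, $|L_T-L|\le4\Lambda\rho^{T/2}$ on $\mathcal K$. Apply (4) to both functions with the increment $-\rho^{T/4}D$. This gives

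$$\langle\nabla L_T(W),W-W^\circ\rangle\ \ge\ L(W)/K-KL^*-K\Lambda\rho^{T/4}, \tag{16}$$

and the last assertion follows. ∎

*Proof of Theorem 2.* The lower bound follows from Lemma 4.1, because $Z_0\ge\sum_jw_j\hat h_j$.

For the upper bound, $h'\le2\hat h+\frac12S(V^2)$. By (7),

$$V\le2\hat h+SV+\tfrac12S(V^2). \tag{17}$$

From (9) we get $V^{1/2}\le\sum_d(S^d\hat h)^{1/2}$. Hölder's inequality and the bound $S^d\hat h\le4\rho^d$ then give

$$V^2\le\Big(\sum_d\rho^{d/6}\Big)^3\sum_d\rho^{-d/2}(S^d\hat h)^2\le K\sum_d\rho^{d/2}S^d\hat h .$$

Substitute this into (17) and apply the nonnegative matrix $\sum_lS^l$. We obtain $V\le K\sum_dS^d\hat h$, whose component $0$ is the required bound. ∎

## 5 Procedure for Noisy Output

### Finding A and C

We prove Theorem 3, using the Moreau envelope argument of Davis and Drusvyatskiy [8]. Matrices are regarded as real vectors with the Frobenius inner product.

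Let $W$ be the current iterate, and let $\mathcal G$ be generated by the data up to the start of the current block. The inputs in the block are independent of $\mathcal G$. Each of the $2n(n+1)$ coordinates of $\nabla y_T$ has $L^4$ norm at most $K$, so

$$\mathbb E|\hat g|_F^2\le K\Lambda^2n^2 .$$

Both $y_T$ and $\nabla y_T$ depend only on $W$ and the inputs in the block. The definition of $\vartheta_T$ and the Cauchy–Schwarz inequality therefore give, for any $\mathcal G$-measurable $W'\in\mathcal K$,

$$\mathbb E\Big|\,\mathbb E[\langle\hat g,W'-W\rangle\mid\mathcal G]-\langle\nabla L_T(W),W'-W\rangle\Big|\le K\vartheta_T . \tag{18}$$

Let $H=K\Lambda\ge1$ be the constant in (4) for $L_T$, and define

$$\Psi(W)=\min_{W'\in\mathcal K}\big\{L_T(W')+2H|W'-W|_F^2\big\}.$$

Then $0\le\Psi\le4\Lambda^2$. Let $\hat W$ be the minimizer. Projection does not increase the distance to $\hat W$, so the next iterate $W^+$ satisfies

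$$\Psi(W^+)\le\Psi(W)+4H\alpha\langle\hat g,\hat W-W\rangle+2H\alpha^2|\hat g|_F^2 .$$

Take $D=W-W^\circ$ as in (16), and note that $|D|_F^2\le16n$. For $0<\beta\le1$, apply (4) at $\hat W$ and then at the competitor $W-\beta D$:

$$\langle\nabla L_T(W),\hat W-W\rangle\le\Psi(W)-L_T(W)\le-\beta\langle\nabla L_T(W),D\rangle+48Hn\beta^2 .$$

Take expectations, use (18), and sum over the blocks. The average of $\mathbb E\langle\nabla L_T(W),D\rangle$ over the iterates is at most

$$\frac{\Lambda^2}{H\alpha\beta I}+48Hn\beta+\frac{K\vartheta_T}{\beta}+\frac{K\Lambda^2n^2\alpha}{\beta}.$$

With $\beta=N^{-1/2}$ this is at most $K\Lambda^2n^2N^{-1/2}$. Also $\rho^{T/4}\le N^{-1/4}$. By (16), the returned iterate satisfies

$$\mathbb E\,L(W)\le KL^*+K\Lambda^2n^2N^{-1/4}.$$

This proves Theorem 3 when $p$ is large. ∎

### Finding B

We prove Corollary 2.1. As in [11], we treat the response to the most recent input as an exponential sum. Averaging over the past takes the place of a reset.

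The variable $\Delta u$ has a fixed finite variance. Its characteristic function $\varphi$ is a cubic B-spline supported in $[-\frac14,\frac14]$. It is Lipschitz, and on its support $0\le\varphi(r)\le1-cr^2$ for an absolute constant $c>0$. Since $b_k\ge\Delta$, for $\nu\ge0$ we have

$$
\Pi(\nu):=\mathbb E\big[Y(t+1)e^{-i\nu u(t)}\big]
=\tfrac12\sum_kC_k^*\;\mathbb Ee^{if_k^*}\;\varphi\Big(\frac{b_k-\nu}{\Delta}\Big).
$$

Moreover $|\mathbb Ee^{if_k^*}|\ge1-\rho/2\ge1/2$. Thus $|\Pi|$ consists of $n$ disjoint bumps, centered at the $b_k$, with heights between $c_0/4$ and $1$.

Estimate $\Pi$ by a time average on a grid of mesh $\iota\Delta$ in $[0,1]$. The summands have covariance $O(\rho^{d/2})$ at lag $d\ge1$, because $\|y^*-y_d^*\|_2\le\rho^{d/2}$. An average of $I_0$ terms therefore has variance $O((\tau+\Lambda^2)/I_0)$. By Chebyshev's inequality, polynomially many terms give error at most $\iota$ on the whole grid with probability $0.99$.

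Repeatedly select the remaining grid point whose estimate has the largest modulus, and delete the grid points within $\Delta/2$ of it. Stop when that modulus is below $c_0/8$. For $\iota$ small compared with $c_0$, this selects exactly one point $\hat b_k$ in each bump, and

$$|\hat b_k-b_k|=O\big(\Delta\sqrt{\iota/c_0}\big).$$

If this error is at most $\Delta/(2\ell)$, the input is still exciting of order $\ell$ for $\hat B$.

Compare the networks $(W^*,\hat B)$ and $(W^*,B)$, and let $R$ be the largest $L^2$ distance between corresponding fields. By (2) and the triangle inequality,

$$R\le\sqrt\rho\,R+\sqrt{2n}\,\|u\|_2\max_k|\hat b_k-b_k| .$$

Hence $R=O(\tau\sqrt{n\iota/c_0})$. For the model class with input weights $\hat B$, we therefore have $L^*\le R^2$.

Apply Theorem 3 to this class on the rest of the record, including the earlier data in $\mathcal G$. An inverse-polynomial choice of $\iota$ and Markov's inequality make the learned response as close as required to that of $(W^*,\hat B)$, with probability $0.99$. Finally apply Theorem 2 with the roles of the two networks exchanged. Every $w_j$ is then at least $\min(1,c_0^2/2)$, so every row of $W^*$ is recovered. ∎

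## 6 Beyond the Threshold

We prove Theorem 4. Let $A^*$ be $\sqrt{2\rho}$ times the unitary Fourier matrix, and let every entry of $C^*$ equal $\sqrt{2\rho/n}$. Start $W$ and $W^*$ from zero at time $0$. Define $V_j(t)$ and $q_k(t)$ as before, now depending on time, so that $L_T=V_0(T)$. Let $s(t)$ be the average of $1-|q_k(t)|^2$ over $k\ge1$.

Since every $|W^*_{jk}|^2$ equals $2\rho/n$, equations (2) and (5) and Lemma 3.3 give

$$V_j(t+1)\ge\rho\,s(t)\quad(j\ge0),\qquad q_k(t)=e^{-V_k(t)/2}+o(1)\quad(k\ge1).$$

Here $o(1)$ tends to zero with $\gamma$, uniformly in $W$, $n$ and $t\le T$, for fixed $\rho$ and $T$. Put

$$d(W)^2=\frac1n\sum_{j\ge1}V_j(1)=\frac{|A-A^*|_F^2}{2n},\qquad \Omega=\{W\in\mathcal K:\ d(W)\ge r\}.$$

We choose, in this order, $\theta>0$ small, $r>0$ small, $T$ large, and $\gamma$ small.

*The error on $\Omega$.* By concavity of $1-e^{-v}$ on $[0,4\rho]$,

$$s(1)\ge\frac{1-e^{-4\rho}}{4\rho}\,r^2-o(1).$$

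Also $s(t+1)\ge1-e^{-\rho s(t)}-o(1)$. The increasing map $s\mapsto1-e^{-\rho s}$ attracts $(0,1]$ to $1-\zeta$. Hence $s(t)\ge1-\zeta-\theta$ for $t_1\le t\le T$, where $t_1$ depends only on $\rho,r,\theta$. So $L_T\ge\rho(1-\zeta-\theta)$ throughout $\Omega$.

*An interior point.* For $W=\sqrt\zeta\,W^*$ we have $d(W)=\sqrt\rho(1-\sqrt\zeta)>r$. If $q(t)$ is the average of the $\operatorname{Re}q_k(t)$, then

$$V_j(t+1)=\rho\big(1+\zeta-2\sqrt\zeta\,q(t)\big).$$

Up to $o(1)$, the sequence $q(t)$ therefore iterates the map

$$q\mapsto\exp\big(-\rho(1+\zeta-2\sqrt\zeta\,q)/2\big),$$

starting from $1$. This map is increasing and convex, fixes $\sqrt\zeta$, and sends $1$ to a smaller number. Its iterates decrease to $\sqrt\zeta$. Thus $L_T\le\rho(1-\zeta)+\theta$ at this point.

*The boundary $d(W)=r$.* Let $a(t)$ be the average of the $|q_k(t)|$. The triangle inequality in (5) gives

$$V_k(t+1)^{1/2}\ge\big(2\rho(1-a(t))\big)^{1/2}-V_k(1)^{1/2}.$$

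Since $e^{-z^2/2}$ is decreasing and $1$-Lipschitz for $z\ge0$,

$$|q_k(t+1)|\le e^{-\rho(1-a(t))}+V_k(1)^{1/2}+o(1). \tag{19}$$

Averaging, $a(t+1)\le e^{-\rho(1-a(t))}+r+o(1)$.

From the first step, $a(t_1)\le a_0:=\sqrt{(1+\zeta)/2}<1$. The increasing map $a\mapsto e^{-\rho(1-a)}$ lies below the diagonal by a fixed margin on $[\zeta+\theta,a_0]$. Take $r$ smaller than half this margin. Then $a(T-2)\le\zeta+\theta$ for large $T$.

By (19), $|q_k(T-1)|\le\zeta+\theta+V_k(1)^{1/2}$. Consequently, on the boundary,

$$L_T\ge\rho\,s(T-1)\ge\rho\big(1-(\zeta+\theta+r)^2\big).$$

Since $\zeta^2<\zeta$, this exceeds $\rho(1-\zeta)+\theta$ when $\theta$ and $r$ are small.

The minimum of $L_T$ on the compact set $\Omega$ is therefore attained where $d(W)>r$. It is a local minimum on $\mathcal K$, with value at least $\rho(1-\zeta-\theta)\ge\rho(1-\zeta)/2$, whereas $L_T(W^*)=0$. ∎

## 7 Topics for Further Study

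The results concern exp-systems with real fields. They do not cover the arbitrary complex fields allowed in [11]. For a plant outside the class, the comparison is with the best network having the given $B$, and we make no claim that this class approximates every plant.

We have not tried to optimize the exponent $p$, and we report no numerical experiments. We do not know whether incoherence is needed, or how much the input amplitude can be reduced. Theorem 4 shows that bad local minima exist above the threshold, but not that a particular training run must reach one.

Theorems 1–3 allow neurons that are hidden from the output, while Corollary 2.1 does not. A natural next step is to find the input weights of hidden neurons during training, by applying the spectral step of Section 5 to the backpropagated error.
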